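# SMOOTH CONVEX EXACT PENALTY FUNCTIONS OF EVERY ORDER AND THE DERIVATIVES THEY REQUIRE

Claude

*Autonomous unpublished manuscript*

This paper determines how smooth an exact penalty function can be when its value at a point is formed from derivatives of the problem functions at that point. Exact means having the same minimizers and the same minimum value as the problem. We consider classes of infinitely differentiable convex programs with given bounds on the solution set, on one Lagrange multiplier, and on the derivatives. For each $k=1,2,\ldots,\infty$, derivatives of order up to $k$ yield an exact penalty function which is convex and of class $C^k$, uniformly over the class. With at least two variables and three constraints, no set constraint, and sufficiently large bounds, no lower order suffices, even if convexity is given up. The smoothness result extends to nonconvex programs for which the usual nondifferentiable penalty is exact.

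## 1. Introduction

Bertsekas [2] showed that a sum of convex penalties on the constraint values of a convex program cannot be both differentiable and exact, unless zero is a Lagrange multiplier. Differentiability can be recovered by using the gradients of the problem functions as well as their values [6,9,12]. The classical constructions of this kind require linearly independent constraint gradients. For inequality constraints their second derivatives generally jump, and they can turn a convex problem into a nonconvex one [18]. This raises the question of how much nondifferentiability exactness really forces.

We show that the answer is decided by the order of the derivatives which the penalty function uses. Consider smooth convex programs with prescribed bounds on the solution set, a multiplier and the derivatives, and require the penalty function to reproduce the optimal solutions and the optimal value. Then derivatives of order $k$ suffice for uniform $C^k$ smoothness, and on sufficiently large classes they are necessary. The phenomenon found in [2] is the case $k=1$. Convexity can be retained at every order, including $k=\infty$, without linear independence, strict complementarity, uniqueness or second order conditions.

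These results concern what a penalty function can achieve from the information at one point. Our formula involves an integral and a scalar minimization, and no computational advantage is claimed for it.

## 2. Problem formulation

We study the problem

$$\text{minimize } f_0(x)\quad\text{subject to } x\in X,\quad f_1(x)\le 0,\ldots,f_m(x)\le 0. \tag{1}$$

The integers $n,m$ and the closed convex set $X\subset\mathbf R^n$ are fixed. The functions $f_i:\mathbf R^n\to\mathbf R$ are convex and of class $C^\infty$. We write $X^*$ for the solution set, $\bar f$ for the optimal value, $B(x,r)$ for a closed Euclidean ball, and $B_R=B(0,R)$.

Given positive numbers $\Lambda,M_0,M_1,\ldots$, let $\mathcal C$ be the class of all $f=(f_0,\ldots,f_m)$ satisfying the following.

**A.1.** $X^*$ is nonempty and contained in $B_1$.

**A.2.** Some Lagrange multiplier $\bar y$ satisfies $\bar y_i<\Lambda$ for all $i$.

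**A.3.** $\|D^lf_i\|\le M_l$ on $B_8$ for all $i$ and $l$.

After a scaling of $x$, every smooth convex program with a nonempty compact solution set and a Lagrange multiplier belongs to such a class. Apart from smoothness, these are the assumptions of [2].

A *penalty rule* assigns a function $P_f:\mathbf R^n\to\mathbf R$ to each $f\in\mathcal C$. The rule may depend on $X$ and on the bounds defining $\mathcal C$, just as a penalty parameter does. We consider three conditions, in which $j$ and $k$ may be infinite.

**C.1.** The rule has *order $j$*: $P_f(x)=P_g(x)$ whenever $f$ and $g$ have the same values and the same derivatives up to order $j$ at $x$.

**C.2.** The rule is *exact*: $P_f$ has minimum value $\bar f$, attained precisely on $X^*$.

**C.3.** The rule is *uniformly $C^k$*: each $P_f$ is of class $C^k$, and for each finite $l\le k$ the family $\{D^lP_f:f\in\mathcal C\}$ is equicontinuous on bounded sets.

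Our starting point is the nondifferentiable function

$$F(z)=f_0(z)+\Lambda\sum_{i=1}^m\max[0,f_i(z)]+\Lambda'\operatorname{dist}(z,X), \tag{2}$$

where $\Lambda'=(1+m\Lambda)M_1+1$. It has Lipschitz constant $2\Lambda'$ on $B_8$. If $z\in B_6$, its projection $z'$ on $X$ lies in $B_8$, and $F(z)\ge F(z')+|z-z'|$. By A.2 and [2, Proposition 1(b)], the minimizers of $F$ over $X$ are the solutions of (1). Hence

$$F\ge\bar f\ \text{ on } B_6,\quad\text{with equality precisely on } X^*. \tag{3}$$

The plan is to replace $f$ by a Taylor model on $B(x,r)$, take a smoothed minimum of (2) over that ball, and charge a price for the radius. A single correction term makes the models upper bounds and makes them convex jointly in the center, the trial point and the radius. Minimizing over the radius then preserves convexity, and it removes the smoothing exactly at the solutions.

## 3. Conditions for a smooth exact penalty

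We begin with the necessary condition. It does not assume that $P_f$ is convex.

**Proposition 1.** *Let $X=\mathbf R^n$, $n\ge2$, $m\ge3$ and $1\le k<\infty$. Suppose that $\Lambda\ge4$ and that all $M_l$ exceed a constant depending only on $k$. Consider an exact rule of order $k-1$.*

(a) *The rule is not uniformly $C^k$.*

(b) *If $k$ is even, there is a single $f\in\mathcal C$ for which $P_f$ is not of class $C^k$.*

**Proof.** Unused constraint functions are set equal to $-1$. All functions below are polynomials of bounded degree with bounded coefficients, so A.3 holds.

(a) Write $s,t$ for the first two coordinates of $x$. For $0<\delta\le1/8$ put $a=1/(8k^2)$ and $\varepsilon=a\delta^k$, and let

$$f_0=0,\qquad f_1=t+t^2,\qquad f_2=-t+t^2+12\varepsilon s,\qquad f_3=|x|^2-1 .$$

This problem belongs to $\mathcal C$, with multiplier zero. For small $\eta>0$ the point $(-\eta,-6\varepsilon\eta,0,\ldots,0)$ is interior to $X^*$. Since $P_f=0$ on $X^*$, C.3 would make all derivatives of $P_f$ up to order $k$ vanish at the origin. By equicontinuity and Taylor's formula,

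$$P_f(x_\delta)=o(\delta^k)\quad\text{as }\delta\to0,\qquad x_\delta=(0,\delta,0,\ldots,0). \tag{4}$$

Now let $p(u)=u^k+u^{2k}$ and

$$g_0=12\varepsilon s^{2k},\qquad g_1=f_1+a\,p(\delta-t),\qquad g_2=f_2,\qquad g_3=f_3 .$$

These functions are convex, because $p''\ge-k(k-1)$. They agree with the $f_i$ to order $k-1$ at $x_\delta$.

At $\hat x=(-\frac12,-4\varepsilon,0,\ldots,0)$ we have $p(\delta-t)\le2\delta^k$, so every constraint value is at most $-\varepsilon$. Thus a multiplier $\bar y$ exists, and $\varepsilon\sum_i\bar y_i\le g_0(\hat x)\le3\varepsilon$. Therefore $g\in\mathcal C$.

Since $p(u)>0$ for $u>0$ and $p(u)\ge-|u|$ for $u\le0$, we have $g_1>0$ whenever $t\ge0$. Feasible points therefore have $t<0$, and so $p(\delta-t)\ge\delta^k$. Adding $g_1\le0$ and $g_2\le0$ gives $s\le-1/12$. By C.1 and C.2,

$$P_f(x_\delta)=P_g(x_\delta)\ge\bar g\ge12^{1-2k}a\,\delta^k,$$

contradicting (4).

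(b) Take $f_0=0$ and $f_1=|x|^2-1$, so that $P_f=0$ on $B_1$. For small $\delta>0$, replacing the objective by $(1+\delta-x_1)^k$ gives a problem in $\mathcal C$ with optimal value $\delta^k$. The two problems agree to order $k-1$ at $(1+\delta,0,\ldots,0)$. Hence $P_f\ge\delta^k$ there, which is impossible for a $C^k$ function vanishing on $B_1$. ∎

By part (b), no exact rule of finite order gives $C^\infty$ functions on such a class, even without uniformity.

For the construction, fix $k\in\{1,2,\ldots,\infty\}$ and call a finite order $l$ *admissible* if $l\le k+1$. Constants $C$ depend only on $k$, the class and the order of differentiation. For quantities depending on a radius $r\in(0,2]$, the notation $A\lesssim B$ means that $A\le C_\epsilon r^{-\epsilon}B$ for every $\epsilon>0$. Let $\Omega=\{x:|x|<4\}$. Fix a nonincreasing $C^\infty$ function $\chi$ with $\chi=1$ on $(-\infty,1]$, $\chi=0$ on $[2,\infty)$ and $|\chi'|\le2$.

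**Lemma 1.** *There are a smooth function $\tau(r)>0$, depending only on $k$ and $\mathcal C$, and smooth models $T_i(x,d,r)$, formed from the derivatives of $f_i$ at $x$ up to order $k$, with the following properties.*

(a) *$\sqrt\tau$ is convex and increasing. For admissible $l$,*

$$\tau\le Cr^l,\qquad|\tau^{(l)}|\lesssim\tau r^{-l},\qquad|\log\tau|\lesssim1,\qquad\tau(2r)\lesssim\tau(r)\quad(r\le1).$$

(b) *For $x\in\Omega$, $|d|\le r$ and admissible $|\alpha|+|\beta|$, the error $E_i=T_i(x,d,r)-f_i(x+d)$ satisfies*

$$|\partial_x^\alpha\partial_{(d,r)}^\beta E_i|\le C\tau r^{-|\beta|}. \tag{5}$$

**Proof.** For finite $k$ let $\tau=r^{k+1}$, and let $T_i$ be the Taylor polynomial of degree $k$. Then (a) is immediate, and (b) follows by differentiating

$$E_i=-\frac1{k!}\int_0^1(1-t)^kD^{k+1}f_i(x+td)[d]^{k+1}\,dt .$$

For $k=\infty$ we use Borel's device of cutting off the terms of the Taylor series. With numbers $0<\rho_l\le2^{-l^2}$ satisfying $\rho_{l+1}\le\rho_l/2$, to be chosen below, put

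$$T_i=\sum_{l=0}^6\frac{D^lf_i(x)[d]^l}{l!}+\sum_{l\ge7}\chi\Big(\frac r{\rho_l}\Big)\frac{D^lf_i(x)[d]^l}{l!},$$

$$\kappa(r)=6+\sum_{l\ge7}\chi\Big(\frac{2r}{\rho_l}\Big),\qquad\tau(r)=\exp\int_1^r\kappa(s)\frac{ds}s .$$

The function $\kappa$ is nonincreasing, tends to infinity as $r\to0$, and is at most $6+\sqrt{\log_2(2/r)}$. Its terms vary on nonoverlapping intervals, so $|r\kappa'|\le4$ and $|r^l\kappa^{(l)}|\le C$ for $l\ge1$. These facts give the four estimates in (a). For $\theta=\sqrt\tau$,

$$r^2\theta''/\theta=\tfrac\kappa2\big(\tfrac\kappa2-1\big)+\tfrac12r\kappa'>0 .$$

Let $J\ge7$ and $\rho_{J+1}\le r\le\rho_J$. Then $T_i$ is the Taylor polynomial of degree $J$ plus the cut-off term of degree $J+1$. For $|\alpha|+|\beta|\le J$, the left side of (5) is therefore at most $K_Jr^{J+1-|\beta|}$, where $K_J$ does not depend on the $\rho_l$. Choose $\rho_J\le1/K_J$. Since $\kappa\le J$ on $[\rho_{J+1},1]$, we have $\tau\ge r^J$, and (5) follows on this interval. For a given order of differentiation this covers all small $r$. On the remaining compact range of $r$, the sum is finite and $\tau$ is bounded below. ∎

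With $\theta=\sqrt\tau$, convexity and $\theta(0+)=0$ give $\theta'\ge\theta/r$. Consequently

$$\tau''\ge\frac{(\tau')^2}{2\tau}\ge\frac{2\tau}{r^2}. \tag{6}$$

We can now write down the penalty function. On the convex set

$$\mathcal D=\{(x,z,r):x\in\Omega,\ |z-x|<r<2\}$$

put $d=z-x$ and

$$W(x,d,r)=\tau(r)\Big(150+|x|^2+\frac{|d|^2}{r^2}\Big),\qquad V=\frac1{1-|d|^2/r^2},\qquad U_i=T_i+cW .$$

With $h(u,t)=t\log(1+e^{u/t})$, let

$$G(x,z,r)=U_0+\sum_{i=1}^mh(\Lambda U_i,\tau)+\Lambda'\operatorname{dist}(z,X)+\tau V, \tag{7}$$

$$S(x,r)=-\tau\log\Big[\frac1{\operatorname{vol}B_r}\int_{|z-x|<r}e^{-G(x,z,r)/\tau}\,dz\Big], \tag{8}$$

$$\Phi(x,r)=S(x,r)+cW(x,0,r),\qquad P_0(x)=\inf_{0<r<2}\Phi(x,r). \tag{9}$$

The integrand in (8) vanishes to infinite order on the boundary sphere, and the distance term depends only on $z$. Hence $\Phi$ is of class $C^\infty$.

To choose the parameter $c$, differentiate $W$ twice along a line with direction $(\dot x,\dot d,\dot r)$. For $\xi=d/r$ we have $\ddot\xi=-2\dot\xi\dot r/r$, so

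$$\ddot W=\tau''\dot r^2(150+|x|^2+|\xi|^2)+4\tau'\dot r\,(x\cdot\dot x+\xi\cdot\dot\xi)+2\tau\big(|\dot x|^2+|\dot\xi|^2-2\xi\cdot\dot\xi\,\dot r/r\big).$$

Put $a=\sqrt\tau\,|\dot x|$, $b=\sqrt\tau\,|\dot\xi|$ and $v=\sqrt{\tau''}\,|\dot r|$. By (6),

$$\ddot W\ge2a^2+2b^2+150v^2-16\sqrt2\,av-6\sqrt2\,bv\ge a^2+b^2+v^2. \tag{10}$$

Also $\tau|\dot d|^2/r^2\le2b^2+v^2$. Thus (5) and (6) give $|E_i|\le CW$ and $|\ddot E_i|\le C\ddot W$. Fix any $c$ large enough that, throughout $\mathcal C$,

$$|E_i|\le cW,\qquad|\ddot E_i|\le c\ddot W,\qquad c\ge3n+1,\qquad c\,\tau(\tfrac12)>24\Lambda'. \tag{11}$$

From now on constants may depend on $c$. Let $\mu(x,r)$ denote the minimum of $F$ over $B(x,r)$. The next lemma does not use convexity of the $f_i$.

**Lemma 2.** (a) *For a constant $C_0$ and $\sigma(r)=C_0\tau(1+|\log\tau|)$,*

$$\mu(x,r)+c\tau(r)\le\Phi(x,r)\le\mu(x,r/2)+\sigma(r). \tag{12}$$

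(b) *If $\Phi(x,r)\le\mu(x,r)+\Delta\tau(r)$ at some point, with $\Delta\ge1$, then at that point*

$$\|D^l\Phi\|\lesssim\Delta^{2l}\tau r^{-l}\qquad\text{for admissible } l\ge1 .$$

**Proof.** (a) We have $f_i(z)\le U_i\le f_i(z)+C\tau$ and $0\le h(u,t)-\max[0,u]\le t\log2$. Therefore

$$F(z)+\tau V\le G\le F(z)+\tau V+C\tau. \tag{13}$$

The lower bound in (12) follows. For the upper bound, restrict the integral in (8) to the ball of radius $\frac14\min[\tau,r]$ about a minimizer of $F$ over $B(x,r/2)$. On that ball $V<3$ and $G\le\mu(x,r/2)+C\tau$. Its relative volume is at least $(\min[1,\tau]/8)^n$, which gives (12).

(b) Let $s$ be the value of $S$ at the given point, regarded as a constant, and put $H=(G-s)/\tau$. At the given point $e^{-H}/\operatorname{vol}B_r$ is a probability density in $z$. Denote expectation with respect to it by $\mathbf E$.

By (13) and the hypothesis, $H\ge V-\Delta$. Thus $V$ and $|H|$ are both at most $Y=\Delta+\max[0,H]$. Since $t^qe^{-t}$ is bounded for $t\ge0$,

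$$\mathbf E\,Y^q\le C_q\Delta^q\qquad(q\ge1). \tag{14}$$

Now differentiate in $(x,r)$ with $z$ fixed, and let $l\ge1$. Since $U_i=f_i(z)+E_i+cW$, Lemma 1 gives $\|D^lU_i\|\lesssim\tau r^{-l}$. The first partial derivatives of $h$ are bounded functions of $u/t$ whose own derivatives decay exponentially, so $\|D^lh(u,t)\|\le Ct^{1-l}$. Also $\|D^lV\|\le Cr^{-l}V^{l+1}$. The chain rule gives successively

$$\|D^lG\|\lesssim\tau r^{-l}V^{l+1},\qquad\|D^lH\|\lesssim r^{-l}Y^{2l},\qquad\|D^le^{-H}\|\lesssim r^{-l}Y^{2l}e^{-H}. \tag{15}$$

Let $Z=(\operatorname{vol}B_r)^{-1}\int e^{-H}dz$. At the given point $Z=1$, and $\|D^lZ\|\lesssim\Delta^{2l}r^{-l}$ by (14) and (15). The result follows from $\Phi=s-\tau\log Z+cW(x,0,r)$. ∎

For convexity we use Prékopa's theorem [17]: if $\varphi(w,z)$ is convex, possibly taking the value $+\infty$, then $-\log\int e^{-\varphi(w,z)}dz$ is convex in $w$.

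**Lemma 3.** *Along every line in $\Omega\times(0,2)$,*

$$\ddot\Phi\ge\tau|\dot x|^2+\tau''\dot r^2. \tag{16}$$

**Proof.** By (11), each $U_i=f_i(z)+E_i+cW$ is convex on $\mathcal D$. The function $h$ is convex and nondecreasing in both arguments, and $\tau$ is convex. Moreover

$$\tau V=\frac{(\sqrt r\,\theta)^2}{r-|d|^2/r}.$$

Here $\sqrt r\,\theta$ is nonnegative and convex, because $\theta''\ge0$ and $\theta'\ge\theta/r$. The denominator is positive and concave. Hence $\tau V$ is convex, and so is $G$. Extend $G$ by $+\infty$ outside $\mathcal D$.

Write $w=(x,r)$. For $p>0$ the function $pG(w/p,z/p)$ is convex in $(w,z,p)$. By Prékopa's theorem and a change of variable,

$$\Gamma(w,p)=-\log\Big[p^n\int e^{-pG(w/p,z)}dz\Big]$$

is convex. Therefore $t\,\Gamma(w/t,1/t)$ is convex in $(w,t)$ for $t>0$. Consider the smooth function

$$\Psi(w,t)=-t\log\Big[\frac1{\operatorname{vol}B_r}\int e^{-G(w,z)/t}dz\Big]=t\,\Gamma\Big(\frac wt,\frac1t\Big)+nt\log\frac rt+t\log\operatorname{vol}B_1 .$$

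It is nondecreasing in $t$, by the inequality between power means. Since $S=\Psi(w,\tau(r))$ and $\tau''\ge0$, we obtain

$$\ddot S\ge n\Big(-\frac{(\tau')^2}\tau+\frac{2\tau'}r-\frac\tau{r^2}\Big)\dot r^2\ge-3n\tau''\dot r^2,$$

using (6). Now add $c$ times (10) with $d=0$, and use $c\ge3n+1$. ∎

These lemmas give the main result.

**Proposition 2.** *For every class $\mathcal C$ and every $k=1,2,\ldots,\infty$, there is an exact rule of order $k$ which is uniformly $C^k$ and for which every $P_f$ is convex on $\mathbf R^n$. For finite $k$, the derivatives of order $k$ are locally Hölder continuous with every exponent less than one, and of the bounds in A.3 only $M_0,\ldots,M_{2k+2}$ are used.*

**Proof.** We prove the assertions for $P_0$ on $\Omega$ and then extend it to $\mathbf R^n$. The value $P_0(x)$ depends on $f$ only through the models $T_i(x,\cdot,\cdot)$, so C.1 holds. By Lemma 3, $P_0$ is convex.

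*Exactness.* By (12), $\Phi(x,r)\to F(x)$ as $r\to0$. With (3) this gives $\bar f\le P_0\le F$, so $P_0=\bar f$ on $X^*$.

Let $x\notin X^*$. By convexity of $F$, there is $a>0$ with $\mu(x,r/2)\le F(x)-ar$ for small $r$. Since $\sigma(r)=o(r)$, we get $P_0(x)<F(x)$. For $r\ge\frac12$, (11) and (12) give

$$\Phi(x,r)>\bar f+24\Lambda'\ge F(x).$$

The infimum in (9) is therefore attained at a radius $r(x)\in(0,\frac12)$, which is unique by (16). Hence $P_0(x)\ge\bar f+c\tau(r(x))>\bar f$, and C.2 holds.

If $\delta=\operatorname{dist}(x,X^*)<1$, taking $r=2\delta$ in (12) also gives

$$c\,\tau(r(x))\le P_0(x)-\bar f\le\sigma(2\delta). \tag{17}$$

In particular $r(x)\to0$ as $x$ approaches $X^*$.

*Smoothness outside $X^*$.* At $r=r(x)$,

$$\Phi(x,r)\le\Phi(x,2r)\le\mu(x,r)+\sigma(2r).$$

Thus Lemma 2(b) applies with $\Delta\lesssim1$. By (16), the equation $\partial_r\Phi=0$ determines $r(x)$ as a $C^\infty$ function, and $\nabla P_0(x)=\nabla_x\Phi(x,r(x))$.

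At a given point, measure both variables in units of $r(x)$, and $\Phi$ in units of $\tau(r(x))$. In these units all derivatives of $\Phi$ of positive admissible order are $\lesssim1$, while $\partial_r^2\Phi\ge2$ by (6) and (16). Implicit differentiation expresses the derivatives of $r(x)$ and of $\nabla P_0$ as polynomials in these derivatives and in $1/\partial_r^2\Phi$. In the original units, with $r=r(x)$, we obtain

$$\|D^{l-1}r(x)\|\lesssim r^{2-l},\qquad\|D^lP_0(x)\|\lesssim\tau r^{-l} \tag{18}$$

for admissible $l\ge1$.

*Smoothness at $X^*$.* For finite $l$ with $1\le l\le k$ we have $\tau\le Cr^{l+1}$. So (18) gives

$$\|D^lP_0(x)\|\le Cr(x)^{1/2},$$

and this tends to zero as $x$ approaches $X^*$.

Suppose that a continuous function $u$ is constant on $X^*$, is $C^1$ outside $X^*$, and has gradient tending to zero at $X^*$. Then $u$ is $C^1$, with zero gradient on $X^*$. Indeed, on a segment starting in $X^*$ one applies the mean value theorem beyond the last point belonging to $X^*$. Applying this fact successively to $P_0$ and its partial derivatives shows that $P_0$ is $C^k$ on $\Omega$.

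*Uniformity.* For $k=\infty$, the estimates above bound each derivative uniformly over $\mathcal C$. For finite $k$, let $u$ be a partial derivative of order $k$. Outside $X^*$ we have $|u|\le Cr^{1/2}$ and $|\nabla u|\le C_\epsilon r^{-\epsilon}$. Hence $|u|^{2\epsilon}u$ is Lipschitz on $\Omega$, and $u$ is Hölder continuous with exponent $1/(1+2\epsilon)$, uniformly over $\mathcal C$. Lemma 1 used derivatives of $f$ only up to order $2k+2$.

*Extension.* Choose $K$ with $|P_0|\le K-2$ on $\Omega$ for all $f\in\mathcal C$, and let $q(x)=K(|x|^2-4)$. Let $\psi$ be a convex $C^\infty$ function with $\psi(t)=|t|$ for $|t|\ge1$. Define

$$P_f=\tfrac12\big[P_0+q+\psi(P_0-q)\big]\ \text{ on }\Omega,\qquad P_f=q\ \text{ outside }\Omega. \tag{19}$$

The first expression is a convex function of $(P_0,q)$, nondecreasing in each argument and at least their maximum. It equals $P_0$ for $|x|^2\le3$ and $q$ for $|x|^2\ge5$. Thus $P_f$ has all the required properties. ∎

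Propositions 1 and 2 together show that, on the sufficiently large classes of Proposition 1, *an exact, uniformly $C^k$ rule of order $j$ exists if and only if $j\ge k$, and when it exists it can be chosen convex.*

The closest earlier constructions are the differentiable exact penalties of Fletcher [9], Glad and Polak [12], and Di Pillo and Grippo [6], which rely on linear independence. Estrin, Friedlander, Orban and Saunders [8] obtain two continuous derivatives under linear independence and strict complementarity, while keeping the bounds as constraints. Srivastava and Cortés [18] show that Fletcher's function for a convex problem can be nonconvex for every parameter value, and give sufficient conditions for its convexity. The forward–backward envelope [11,16] is convex with a Lipschitz gradient when the smooth term is a convex quadratic and the step is small. If C.1 is dropped, every closed convex set is the set of minimizers of some $C^\infty$ convex function [1], but that function is built from the set itself. We know of no published rule which gives smoothness of every order under A.1–A.3.

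Several ingredients of the proof are borrowed. Huyer and Neumaier [13] treat a smoothing parameter as an additional variable. Regularized Taylor models, convex in the trial point for a fixed center, are used in [7,14]. The function $h$ is taken from [5], and smoothed minima like (8) appear, for example, in [15]. The perspective argument in Lemma 3 is the one behind the log-concavity of $p^n\int e^{-p\varphi}$ for convex $\varphi$; see [10].

For $k\ge2$ the Hessian of (19) vanishes on $X^*$. This cannot be avoided when $X^*$ has an interior. For a unique solution it can be corrected under a weak growth condition. For $x\notin X^*$ let $\hat z(x)=\mathbf E\,z$, the expectation being that of Lemma 2 at $(x,r(x))$. On $X^*$ let $\hat z(x)=x$. This point too is determined by the derivatives of $f$ at $x$.

**Proposition 3.** *Let $k=\infty$ and $f\in\mathcal C$. Suppose that $X^*=\{x^*\}$ and that, for some $p\ge2$ and $L>0$,*

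$$|z-x^*|^p\le L\,[F(z)-\bar f\,]\quad\text{on } B_6. \tag{20}$$

*For all sufficiently small $\gamma>0$, depending on $f$, replacing $P_0$ in (19) by $P_0(x)+\gamma|x-\hat z(x)|^2$ gives a strongly convex $C^\infty$ function $Q$ such that*

$$Q(x)=\bar f+\gamma|x-x^*|^2+O(|x-x^*|^N)\quad\text{as } x\to x^*,\text{ for every } N.$$

**Proof.** Let $\delta=|x-x^*|\to0$. By (13), (14) and (17),

$$\mathbf E\,F(z)-\bar f\le\mathbf E\,G-\bar f\le P_0(x)-\bar f+C\tau\le C\sigma(2\delta).$$

Since $\sigma$ vanishes to infinite order at zero, (20) gives $\mathbf E|z-x^*|^2=O(\delta^N)$ for every $N$. In particular $r(x)\ge|x-\hat z(x)|\ge\delta/2$ for small $\delta$.

Differentiate the quotient

$$\hat z-x^*=\frac{\int(z-x^*)e^{-H}dz}{\int e^{-H}dz}.$$

By (14), (15), (18) and the Cauchy–Schwarz inequality, its derivatives of order $l$ are $\lesssim r^{-l}(\mathbf E|z-x^*|^2)^{1/2}$. They are therefore $O(\delta^N)$ for every $N$. Thus $\hat z$ is $C^\infty$, and the expansion of $Q$ follows with (17).

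Near $x^*$ the Hessian of $|x-\hat z(x)|^2$ is at least the identity. On the rest of $B_3$ it is bounded, while (16) gives $\nabla^2P_0\succeq\tau(r(x))I$, with $\tau(r(x))$ bounded away from zero by compactness. So the sum is strongly convex on $B_3$ for small $\gamma$. The operation (19) preserves strong convexity, because its Hessian dominates a convex combination of the Hessians of its two arguments. ∎

Condition (20) holds if $f_0$ is strongly convex. By the Łojasiewicz inequality [3], it also holds whenever the solution is unique, the $f_i$ are analytic and $X$ is semialgebraic.

We turn finally to nonconvex problems. Let $\mathcal C'$ be the class of $C^\infty$ problems (1), with the $f_i$ not necessarily convex, which satisfy A.1, A.3 and the following assumption. Here $X^*$ is the set of global solutions.

**A′.** The function (2) is exact in the sense of (3).

The relation between exactness of such functions and calmness is treated in [4].

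**Proposition 4.** *For every $k=1,2,\ldots,\infty$ there is an exact rule of order $k$ on $\mathcal C'$ which is uniformly $C^k$.*

**Proof.** Lemmas 1 and 2 remain valid, but the best radius may jump. We therefore halve the radius repeatedly and stop by a smooth test. For $\nu\ge0$ put $r_\nu=2^{-\nu}$, $\Phi_\nu=\Phi(\cdot,r_\nu)$ and $\sigma_\nu=\sigma(r_\nu)$. Let $w_0=1$ and

$$w_\nu=\prod_{i=1}^\nu\chi\Big(\frac{\Phi_i-\Phi_{i-1}}{\sigma_i}\Big),\qquad P_0=\Phi_0+\sum_{\nu\ge1}w_\nu(\Phi_\nu-\Phi_{\nu-1}). \tag{21}$$

On the support of $w_\nu$, (12) gives, for $1\le i\le\nu$,

$$\Phi_i\le\Phi_{i-1}+2\sigma_i\le\mu(x,r_i)+\sigma_{i-1}+2\sigma_i .$$

Also $\Phi_0\le\mu(x,r_0)+C$. Thus Lemma 2(b) applies there to each of $\Phi_0,\ldots,\Phi_\nu$, with $\Delta\lesssim1$. Since $\Phi_\nu\ge\mu(x,r_{\nu-1})$, the same inequalities give $|\Phi_\nu-\Phi_{\nu-1}|\lesssim\tau(r_\nu)$.

Each factor of $w_\nu$ has derivatives of admissible order $l$ which are $\lesssim r_\nu^{-l}$, and there are $\log_2(1/r_\nu)$ factors. Hence the $\nu$th term of (21) has derivatives of order $l$ which are $\lesssim\tau(r_\nu)r_\nu^{-l}$. For each finite $l\le k$ the differentiated series converges uniformly in $x$ and $f$, and each of its terms is Lipschitz uniformly in $f$. This gives C.3 on $\Omega$.

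The numbers $w_\nu(x)$ decrease to a limit $w_\infty(x)\ge0$, and $\Phi_\nu\to F$. Summation by parts gives the convex combination

$$P_0=\sum_{\nu\ge0}(w_\nu-w_{\nu+1})\Phi_\nu+w_\infty F .$$

Every $\Phi_\nu$ exceeds $\bar f$, so $P_0>\bar f$ outside $X^*$. On $X^*$, (12) gives $\Phi_i-\Phi_{i-1}\le\sigma_i$, so all $w_\nu$ equal one and $P_0=\bar f$. The extension (19) completes the proof. ∎

Since $\mathcal C\subset\mathcal C'$, Proposition 1 shows, under its hypotheses, that the order cannot be lowered here either. Proposition 4 concerns global minimizers only, and the penalty function may have other stationary points.

Two questions remain open. The first is whether uniformity can be removed from Proposition 1(a) for odd $k\ge3$. The second concerns the requirement in C.2 that the optimal value be reproduced. Some such requirement is needed. For $X=\mathbf R^n$, the values and gradients satisfying the Kuhn–Tucker conditions with multipliers in $[0,\Lambda]^m$ form a closed set. Any nonnegative $C^\infty$ function vanishing exactly on that set gives a rule of order one with the correct minimizers on $\mathcal C$, although it need not be convex. We do not know whether convexity of $P_f$ can take the place of the value requirement in Proposition 1.
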